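# Exact scaling laws for lossy compression in random environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organism that tolerates some perceptual errors needs less memory than one that tolerates none. Marzen and DeDeo bounded this memory, the rate-distortion function $R(D)$, for environments of $N$ states whose confusion penalties are drawn independently from a fixed distribution. We replace their bounds with exact asymptotics. Above the minimal penalty $d_{\min}$, $R(D)$ converges to the Cramér function of the penalties whenever the largest state probability is $o(1/\log N)$. This proves their weak universality conjecture. For equally likely states and $D$ between the minimal and mean penalties, we find the exact correction, of order $\sqrt{\log N/N}$, and Gaussian fluctuations of order $(N\log N)^{-3/4}$. For equally likely states and $D<d_{\min}$, their lower bound is exact to leading order, and we find the next two terms when the penalty distribution has a power-law edge. For equally likely states we also count the percepts that an optimal codebook uses. At a fixed price of information this number grows as $\sqrt{N\log N}$, although the rate stays bounded.

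---

A perceptual system cannot afford every distinction its environment offers. Some confusions are cheap and others are fatal, and a well-adapted organism should spend its memory on avoiding the second kind. Rate-distortion theory makes this precise, and has been applied to problems ranging from molecular codes [1] to economic choice [2].

Marzen and DeDeo [3] asked how the required memory grows with the number $N$ of equally likely states when the penalties $d$ for confusion are random. They found two regimes, separated by the minimal penalty $d_{\min}$. For large $N$, and to leading order, the rate $R(D)$ needed for average penalty $D$ obeys

$$R(D)\le\log\frac1{\Pr(d\le D)}\qquad(D>d_{\min}),\tag{1}$$

$$\Big(1-\frac D{d_{\min}}\Big)\log N\le R(D)\le\Big(1-\frac D{\bar d}\Big)\log N\qquad(D\le d_{\min}),\tag{2}$$

where $\bar d$ is the mean penalty. They also conjectured a *weak universality*: in large environments, $R(D)$ depends on the distribution of the penalties but not on the particular draw. A sequel [4] gave numerical evidence for this with unequal state probabilities. It argued analytically at the two ends of the curve and left convergence at other distortions open.

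The closest rigorous result we know is for a different quantity. Sutter, Sutter and Lygeros [5] found the limiting capacity of a large random channel by testing the primal and dual problems at explicit points. We use the same general strategy to obtain the whole curve $R(D)$ with vanishing error.

Finer questions require the optimal codebook itself. We construct an approximation to it and prove that the true optimum lies nearby. This gives the exact finite-size correction, the fluctuations between environments, and the number of percepts in use. All proofs are in the Supplementary Information.

## I. Rate Distortion Theory

The environment takes state $x\in\{1,\dots,N\}$ with probability $p_x$, and we put $p_*=\max_xp_x$. A codebook $P(y|x)$ assigns to it a percept $y$ from the same set, at penalty $d(x,y)$. The rate $R(D)$ is the least mutual information $I[X;Y]$ among codebooks with average penalty $\langle d\rangle\le D$. Logarithms are natural, so the effective number of representations is $N_{\rm eff}=e^{R(D)}$.

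We take $d(x,x)=0$. The other penalties are drawn independently from a fixed distribution on $[0,\infty)$ that is not a point mass. We write $d_{\min}$ for the lower end of its support and $\bar d\le\infty$ for its mean. No moment assumptions are needed. The distribution enters through

$$m(\beta)=\mathbb E e^{-\beta d},\qquad\Lambda(\beta)=-\log m(\beta),\qquad\sigma^2(\beta)=\frac{m(2\beta)}{m(\beta)^2}-1,$$

and through the Cramér function

$$J(D)=\sup_{\beta\ge0}\,[\Lambda(\beta)-\beta D],$$

which is familiar from the analysis of random codes [6].

Let $R_H(P_e)$ be the rate needed to identify the state with error probability at most $P_e$. This is the rate-distortion function for Hamming distortion, computed by Erokhin [7]. Define

$$\bar R(D)=\min_{0\le P_e\le1}\big[R_H(P_e)+P_e\,J(D/P_e)\big],\tag{3}$$

where the second term is zero at $P_e=0$. The first term pays for making errors rare. The second pays for making the remaining errors cheap.

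**Theorem 1.** *Suppose $p_*\le N^{-a}$ for a fixed $a>0$. Fix $D_0>0$; if $d_{\min}>0$, then $D_0=0$ is also allowed. For every $\epsilon>0$ and all large $N$, with probability at least $1-N^{-2}$,*

$$\sup_{D\ge D_0}|R(D)-\bar R(D)|\le N^\epsilon\sqrt{p_*}.\tag{4}$$

A single deterministic formula thus covers both regimes and the crossover between them. Theorem 1, and Theorems 2(a) and 3 below, need independence only within each row and within each column. They therefore also hold for symmetric penalties drawn independently above the diagonal.

## II. The Low-Fidelity Regime

When $D>d_{\min}$, the organism can afford to misidentify almost every state, and only the second term of Eq. 3 survives. To describe the approach to this limit, let $Z$ be a standard normal variable and put

$$\psi_0(t)=\Pr(Z>t),\qquad\psi_j(t)=\mathbb E(Z-t)_+^j\quad(j\ge1).$$

**Theorem 2.** *(a) If $p_*\log N\to0$, then for every $D>d_{\min}$, almost surely $R(D)\to J(D)$.*

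*(b) Let the states be equally likely and fix $d_{\min}<D<\bar d$. Let $\beta_D$ solve $\Lambda'(\beta_D)=D$, put $\sigma=\sigma(\beta_D)$, and let $t_0$ solve $\psi_1(t_0)=\sigma/\sqrt N$. Then*

$$(N\log N)^{3/4}\Big[R(D)-J(D)+\frac{\sigma t_0}{\sqrt N}+\frac{\psi_2(t_0)}2\Big]\tag{5}$$

*converges in distribution to a centered normal variable of variance $6\sigma$. In particular, in probability,*

$$R(D)=J(D)-(\sigma+o(1))\sqrt{\frac{\log N}N}.\tag{6}$$

Part (a) settles the problem of Ref. [4] at every $D>0$. There, $d_{\min}=0$ and $p$ is drawn independently of the penalties from a symmetric Dirichlet distribution with fixed concentration parameter. Such a $p$ is a normalized vector of independent gamma variables, so $p_*=O(\log N/N)$ almost surely. The limit does not depend on the concentration parameter, which is more than was conjectured.

For exponential penalties of mean one, $J(D)=\log(1/D)-1+D$ when $D\le1$. At $D=0.01$ and $D=0.001$, the bounds of $6.6$ and $10$ bits quoted in Ref. [3] become limits of $5.22$ and $8.52$ bits.

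Part (b) accounts for two features of the simulations in Refs. [3,4]. The rate approaches its limit slowly and from below, and different environments agree with one another before they agree with the limit. It also shows that the exponent $1/2$ in Eq. 4 cannot be improved, because $\bar R(D)=J(D)+O(1/N)$ in this setting.

## III. The High-Fidelity Regime

Below $d_{\min}$, the two sides of Eq. 2 differ by a multiple of $\log N$. The lower bound is the correct one. The next terms depend on how many penalties lie just above the minimum.

**Theorem 3.** *Let the states be equally likely, let $d_{\min}>0$, and fix $\rho=D/d_{\min}\in(0,1]$. Almost surely,*

$$R(D)=(1-\rho)\log N+o(\log N).$$

*If moreover $\Pr(d\le d_{\min}+u)\sim Cu^\alpha$ as $u\downarrow0$, with $C>0$ and $\alpha\ge0$, then almost surely*

$$R(D)=(1-\rho)\log N+\rho\alpha\log\log N-H_b(\rho)-\rho\log\big[C\,\Gamma(\alpha+1)\,d_{\min}^\alpha\big]+o(1),\tag{7}$$

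*where $H_b$ is the binary entropy.*

The shifted exponential of Ref. [3] has $C=\alpha=d_{\min}=1$. At $D=1/2$, Eq. 7 gives $N_{\rm eff}\sim\frac12\sqrt{N\log N}$. At the threshold $D=1$ it gives $N_{\rm eff}\sim\log N$. An organism held exactly at this threshold therefore faces unbounded memory costs, although they grow very slowly.

## IV. Evolution and the Perceptual Repertoire

In the evolutionary model of Ref. [3], an organism minimizes $\langle d\rangle+\beta^{-1}I[X;Y]$, and improvements in its hardware raise $\beta$. Let $N_{\rm used}$ be the number of percepts that an optimal codebook produces with positive probability. This counts the responses the organism must be able to make, and it can be far larger than $N_{\rm eff}$.

Optimal codebooks are known to leave some percepts unused; in economics, the survivors form a consideration set [8]. Log-optimal portfolios similarly concentrate on the assets whose mean returns exceed a threshold [9]. Our percepts are all statistically alike, so the selection among them comes entirely from sampling fluctuations.

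**Theorem 4.** *Let the states be equally likely. Let $\beta=\beta_N$ be bounded away from zero, and if $d_{\min}=0$ assume also that $\beta=O(\log N)$. With $m=m(\beta)$ and $\sigma=\sigma(\beta)$, define $\lambda$, $\kappa$ and $t$ by*

$$\lambda=\frac1m-1,\qquad\kappa=\sigma^2+\frac{\lambda^2}N,\qquad\psi_1(t)=\frac\kappa{\sigma\sqrt N}.\tag{8}$$

*With probability tending to one, every optimal codebook has*

$$N_{\rm used}=(1+o(1))\,N\psi_0(t).\tag{9}$$

*Apart from a vanishing fraction, the percepts in use are those with the largest sums $\sum_xe^{-\beta d(x,y)}$. Moreover, the following hold in probability.*

*(a) For fixed $\beta$, $N_{\rm used}\sim\sigma\sqrt{N\log N}$.*

*(b) If $d_{\min}>0$ and $\beta d_{\min}/\log N\to\theta\in(0,\infty)$, then*

$$\frac{\log N_{\rm used}}{\log N}\to\begin{cases}1/2,&\theta\le1/2,\\2\theta-1/2,&1/2\le\theta\le3/4,\\1,&\theta\ge3/4.\end{cases}\tag{10}$$

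*For $\theta>3/4$, all $N$ percepts are used. For $\theta<1$, the distortion tends to $d_{\min}$ and the rate is $o(\log N)$. For $\theta>1$, the distortion tends to zero.*

Marzen and DeDeo call an organism with $D\approx d_{\min}$ *poised*. By part (b), optimal organisms are poised throughout $0<\theta<1$. This range contains two transitions that leave the limiting distortion unchanged. At $\theta=1/2$ the exponent of the repertoire starts to rise, and beyond $\theta=3/4$ the repertoire is complete.

For equally likely states, the low-distortion calculation of Ref. [4] gives a parametric form of Eq. 3. That calculation assumes that every percept is used, a condition associated there with $m\ll1/N$. When $d_{\min}>0$, Theorem 4 shows that full use begins much earlier, at $m=N^{-3/4+o(1)}$. Theorem 1 shows that the formula stays accurate even when almost all percepts are unused.

## V. Discussion

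In these environments, bounded memory is compatible with a growing repertoire. At fixed $\beta$, an optimal organism facing more and more equally likely states stores a bounded amount of information per observation. It nevertheless keeps adding percepts, choosing those that happen to be slightly safer on average. Its gain from doing so is the correction in Eq. 6.

The results have limits. Theorems 2(b) and 4 assume equally likely states and fully independent penalties. When $d_{\min}=0$, our theorems on $R(D)$ do not cover distortions that vanish as $N$ grows. Environments with geometric or hierarchical structure lie outside the model, and we make no claim about them.

## Supplementary Information

Sections 2 and 3 prove Theorems 1, 2(a) and 3. Sections 4 and 5 locate the optimal codebook. Sections 6 and 7 then prove Theorems 4 and 2(b).

### 1. Notation and standard tools

Let $K_{xy}=e^{-\beta d(x,y)}$, and let $F(\beta)$ be the minimum of $I[X;Y]+\beta\langle d\rangle$ over codebooks. We use the classical formulas [10]

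$$F(\beta)=-\max_q\sum_xp_x\log(Kq)_x,\qquad R(D)=\sup_{\beta\ge0}[F(\beta)-\beta D],\tag{S1}$$

where $q$ ranges over probability vectors. The output distribution of any optimal codebook is a maximizing $q$. The function $F$ is continuous, concave and nondecreasing, with $F(0)=0$ and $F\le H[X]\le\log N$.

The derivatives $\Lambda'$ and $-\Lambda''$ are the mean and variance of the exponentially tilted penalty. Hence $\Lambda''<0$ on $(0,\infty)$, and $\Lambda'$ decreases from $\bar d$ to $d_{\min}$. It follows that

$$B(\beta)=e^{-\beta d_{\min}}/m(\beta)\ge1$$

is nondecreasing, with $\log B(\beta)=o(\beta)$. Also $\sigma$ is increasing, since $\log(1+\sigma^2)=2\Lambda(\beta)-\Lambda(2\beta)$.

Put $W_{xx}=0$, and $W_{xy}=K_{xy}/m-1$ for $x\ne y$. The off-diagonal entries are centered, satisfy $|W_{xy}|\le B$, and have variance $\sigma^2\le B$. With $\lambda=1/m-1$,

$$K=\bar K+mW,\qquad\bar K=m(\mathbf 1\mathbf 1^T+\lambda\,\mathrm{Id}).$$

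We use the following published results. In the first two, the $X_i$ are independent and centered, with $|X_i|\le b_i$ and total variance $V$.

- *Hoeffding and Bernstein* [11]. Each of the bounds $|\sum X_i|\le(2L\sum b_i^2)^{1/2}$ and $|\sum X_i|\le\sqrt{2VL}+\frac23L\max b_i$ fails with probability at most $2e^{-L}$.
- *Cramér and Feller* [12]. Let $\ell=\max b_i/\sqrt V$. Then $\Pr(\sum X_i>v\sqrt V)=\psi_0(v)[1+O(\ell(1+v_+)^3)]$ uniformly, provided $\ell(1+v_+)^3$ is below an absolute constant. For $v<0$ this is the Berry–Esseen theorem.
- *Subexponential Bernstein* [13]. An average of $N$ independent variables of subexponential norm at most $b$ is within $O(b\sqrt{L/N}+bL/N)$ of its mean, except with probability $2e^{-L}$.
- *Efron and Stein* [11]. If $T$ is a function of independent inputs and $T^{(y)}$ does not depend on input $y$, then $\operatorname{Var}T\le\sum_y\mathbb E(T-T^{(y)})^2$.

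Finally, let $\varphi$ be the normal density. Then $\psi_1(v)\ge-v$, $\psi_j'=-j\psi_{j-1}$ for $j\ge1$, and

$$\psi_j(v)\sim j!\,\varphi(v)\,v^{-j-1}\qquad(v\to\infty).\tag{S2}$$

### 2. Reduction to Hamming distortion

Define $\bar F$ by Eq. S1 with $\bar K$ in place of $K$. Since $\bar K$ is the kernel of Hamming distortion at multiplier $\Lambda(\beta)$,

$$\bar F(\beta)=\min_{0\le P_e\le1}[R_H(P_e)+P_e\Lambda(\beta)].$$

The bracket is continuous, convex in $P_e$ and concave in $\beta$, and $P_e$ ranges over a compact interval. The minimax theorem [14] therefore gives $\sup_{\beta\ge0}[\bar F(\beta)-\beta D]=\bar R(D)$.

**Lemma 1.** *Let $b>0$ and $L=6\log N$, and suppose that $\Delta=\sqrt{B(b)p_*L}\le1/32$, with $N\ge2$. With probability at least $1-N^{-2}$, $|F(\beta)-\bar F(\beta)|\le12\Delta$ for all $\beta\in[0,b]$.*

*Proof.* Fix $\beta\le b$. Take deterministic weights $0\le a_i\le a_*$ with $\sum a_i\le1$ and $B(b)a_*L\le1/16$. Along any one row or column of $W$, Bernstein's inequality gives

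$$\Big|\sum_ia_iW_i\Big|\le2\sqrt{B(b)a_*L},\tag{S3}$$

except with probability $2N^{-6}$.

Let $\bar q$ be optimal for $\bar K$. First-order optimality gives $\sum_xp_x\bar K_{xy}/(\bar K\bar q)_x\le1$ for every $y$. Apply Eq. S3 to each column, with weights $mp_x/(\bar K\bar q)_x\le p_x$. By Jensen's inequality, every $q$ then satisfies

$$\sum_xp_x\log\frac{(Kq)_x}{(\bar K\bar q)_x}\le\log\sum_yq_y\sum_x\frac{p_xK_{xy}}{(\bar K\bar q)_x}\le2\Delta.$$

Thus $F\ge\bar F-2\Delta$.

For the reverse inequality we first flatten $\bar q$, which may be too concentrated for the noise to average out. Put $\eta=p_*/\Delta\ge1/N$. Form $q$ by cutting each $\bar q_y$ down to at most $\eta$ and spreading the removed mass uniformly. Then $q_y\le2\eta$, and

$$\sum_xp_x\log\frac{(\bar K\bar q)_x}{(\bar Kq)_x}\le\sum_{x:\,\bar q_x>\eta}p_x\log\frac{\bar q_x}\eta\le\frac{p_*}\eta=\Delta.$$

Write $(Kq)_x=(\bar Kq)_x(1+\xi_x)$, where $\xi_x=m(Wq)_x/(\bar Kq)_x$. Equation S3 on rows gives $|\xi_x|\le2\sqrt{2\Delta}\le1/2$. On columns, with weights $mp_x/(\bar Kq)_x$, it gives $|\sum_xp_x\xi_x|\le2\Delta$. Since $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, we obtain $F\le\bar F+11\Delta$.

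We used Eq. S3 a total of $3N$ times. Now choose a grid on $[0,b]$ along which $\bar F$ rises by at most $\Delta$ per step. It needs at most $2+(\log N)/\Delta\le N$ points. A union bound over the grid, and the monotonicity of $F$ and $\bar F$, complete the proof. ∎

*Proof of Theorem 1.* If $D_0>0$, take $b=(\log N)/D_0$. For $\beta>b$ and $D\ge D_0$, both $F(\beta)-\beta D$ and $\bar F(\beta)-\beta D$ are negative, so these $\beta$ affect neither supremum.

If $D_0=0$ and $d_{\min}>0$, take $b=2(\log N)/d_{\min}$. For $\beta\ge b$, the columns of $K$ and $\bar K$ sum to at most $1+1/N$. By Jensen's inequality, both $F$ and $\bar F$ then lie between $H[X]-1/N$ and $H[X]$.

In either case $B(b)=N^{o(1)}$, and Lemma 1 gives Eq. 4. ∎

*Proof of Theorem 2(a).* Since $(\bar Kq)_x=m(1+\lambda q_x)$, we have $0\le\Lambda-\bar F\le\lambda p_*$. Lemma 1 and the Borel–Cantelli lemma show that, almost surely, $F\to\Lambda$ uniformly on bounded intervals. Choose $b$ with $\Lambda(b)<bD$, which is possible because $D>d_{\min}$. Eventually $F(b)<bD$ as well. By concavity, the suprema defining $R(D)$ and $J(D)$ may then both be restricted to $[0,b]$. ∎

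For equally likely states, the same inequality gives $J(D)-\lambda(\beta_D)/N\le\bar R(D)\le J(D)$, as used in Section II.

### 3. High-fidelity regime

From now on $p_x=1/N$. The uniform vector is optimal for $\bar K$, so

$$\bar F(\beta)=\log N-\log(1+z),\qquad z=(N-1)m(\beta).\tag{S4}$$

*Proof of Theorem 3.* By Theorem 1 and Borel–Cantelli, it suffices to evaluate $\bar R$. Since $\beta d_{\min}=\log(N-1)-\log z-\log B$,

$$\bar F-\beta D=\log N-\rho\log(N-1)+[\rho\log z-\log(1+z)]+\rho\log B(\beta).$$

The bracket has supremum $-H_b(\rho)$ over $z>0$. Each fixed value of $z$ is attained at some $\beta\sim(\log N)/d_{\min}$, which gives a lower bound on $\bar R(D)$.

The derivative of $\bar F-\beta D$ is $z\Lambda'(\beta)/(1+z)-D$. For large $N$ it is negative once $z\le\rho/2$. For the upper bound we may therefore restrict to $\beta\le(1+o(1))(\log N)/d_{\min}$ and use the monotonicity of $B$.

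The first assertion now follows from $\log B(\beta)=o(\beta)$. Under the power-law assumption, dominated convergence gives

$$\frac1{B(\beta)}=\int_0^\infty e^{-v}\Pr(d\le d_{\min}+v/\beta)\,dv\sim C\,\Gamma(\alpha+1)\,\beta^{-\alpha}.$$

The lower and upper bounds then both give Eq. 7. ∎

### 4. A trial solution

In Sections 4 and 5 we assume, for a fixed $\beta_0>0$, that

$$\beta_0\le\beta=O(\log N),\qquad\lambda\le N^{3/4+o(1)}.\tag{S5}$$

Then $B=N^{o(1)}$, and $\sigma$ and $\kappa$ are bounded below. Put $k=\kappa\sqrt N$. We will often use

$$\sqrt N=O(k),\qquad k\le N^{1+o(1)},\qquad\lambda\le\sqrt{N\kappa}=N^{1/4}\sqrt k=O(k).$$

As in random matrix theory, we write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\epsilon,C>0$ we have $\Pr(|X|>N^\epsilon Y)\le N^{-C}$ for large $N$. All such bounds are uniform in the indices $x,y$. We discard events whose probability is smaller than every power of $1/N$. We take expectations only of variables bounded by a power of $N$, to which these events contribute negligibly. In particular, we may truncate before applying Bernstein's inequality.

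Let $A=\lambda\,\mathrm{Id}+W$. Equation S1 becomes

$$F=\Lambda-\max_qf(q),\qquad f(q)=\frac1N\sum_x\log(1+(Aq)_x).$$

Let $h(u)=u/(1+u)$, applied coordinatewise, and let $c_y=N^{-1}\sum_xW_{xy}$. Up to a constant vector, which is irrelevant on the simplex, the gradient of $f$ is

$$g(q)=c-N^{-1}A^Th(Aq).$$

The $c_y$ are independent, have standard deviation $s=\sigma\sqrt{N-1}/N$, and satisfy $c_y\prec N^{-1/2}$. For $0\le j\le8$ and $-N\le v\le2\sqrt{\log N}$,

$$\mathbb E(c_y-sv)_+^j=s^j\psi_j(v)\,[1+O_\prec(N^{-1/2})],\tag{S6}$$

where for $j=0$ the left side means $\Pr(c_y>sv)$. To see this, integrate the Cramér–Feller estimate for the tail of $c_y/s$ up to $\log N$. The rest is negligible, because $|c_y/s|\le N$ and Bernstein's inequality gives $\Pr(c_y/s>\log N)\le2e^{-(\log N)^2/3}$.

We give each percept a weight that depends only on its own column. Define

$$\gamma(u)=\sigma^2u+\frac\lambda Nh(\lambda u),\qquad a_y=(c_y-\tau)_+,\qquad\tilde q_y=\gamma^{-1}(a_y).$$

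Here $\gamma$ is an increasing bijection of $[0,\infty)$, and $\tau$ is the deterministic number for which $\mathbb E\tilde q_y=1/N$. Put

$$\Sigma=\sum_y\tilde q_y,\qquad\hat q=\tilde q/\Sigma,\qquad U=W\tilde q,\qquad S=\{y:c_y>\tau\},\qquad\zeta=N^{-5/8}.$$

**Lemma 2.** *With $t$ as in Eq. 8, $N\psi_0(t)=kN^{o(1)}$. The set $S$ and the two sets $\{y:c_y>\tau\pm\zeta\}$ have size $(1+o(1))N\psi_0(t)$ with probability tending to one. Moreover,*

$$|S|\prec k,\quad\tilde q_y\prec k^{-1},\quad\Sigma-1\prec k^{-1/2},\quad\mathbb EU_x\prec N^{-1/2},\quad U_x\prec k^{-1/2}.$$

*Proof.* Put $\nu=\lambda\sigma/(\kappa\sqrt N)$, so that $\nu\le\min(1/2,\sigma\sqrt N/\lambda)$. We claim that for $w>0$,

$$1\le\frac{\kappa\,\gamma^{-1}(sw)}{sw}\le1+8\nu(w+w^3).\tag{S7}$$

The left side follows from $\gamma(u)\le\kappa u$. If $\nu w\le1/2$, then $\gamma(u)\ge\kappa u/(1+\lambda u)$ bounds the ratio by $(1-\nu w)^{-1}\le1+2\nu w$. If $\nu w>1/2$, then $\lambda/(\sigma\sqrt N)<2w$, and $\gamma(u)\ge\sigma^2u$ bounds the ratio by $\kappa/\sigma^2\le1+4w^2\le1+8\nu w^3$.

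Consider $v$ with $\psi_1(v)/\psi_1(t)\in[1/2,2]$. By Eqs. 8 and S5, $-N^{o(1)}\le v\le(1+o(1))\sqrt{\log N}$. For these $v$,

$$\nu\,[\psi_2(v)+\psi_4(v)]=o(\psi_1(v)).$$

Indeed, if $\lambda\le N^{5/8}$, then $v\to\infty$ and Eq. S2 applies. Otherwise $\nu\le N^{-1/8+o(1)}$, while $(\psi_2+\psi_4)/\psi_1=O((1+|v|)^3)$.

Equations S6 and S7 now give $\mathbb E\gamma^{-1}((c_y-sv)_+)\sim s\psi_1(v)/\kappa$. Since $s\psi_1(t)/\kappa\sim1/N$, monotonicity in $v$ gives $\psi_1(\tau/s)\sim\psi_1(t)$. The derivative of $\log\psi_0$ with respect to $\log\psi_1$ is $\varphi\psi_1/\psi_0^2$, which is bounded on $\mathbb R$. Hence $\psi_0(\tau/s)\sim\psi_0(t)$.

In this range $\psi_0/\psi_1=N^{o(1)}$, so $N\psi_0(t)=kN^{o(1)}$. Also $\zeta/s=O(N^{-1/8})$ and $|(\log\psi_0)'|=O(\sqrt{\log N})$. By Eq. S6, the three set sizes are therefore binomial variables with means $(1+o(1))N\psi_0(t)$. They concentrate by Bernstein's inequality.

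Next, $a_y/s\prec1$, so Eq. S7 gives $\tilde q_y\prec1/k$ and $\sum_y\mathbb E\tilde q_y^2\prec1/k$. The off-diagonal entries of a column are exchangeable, so

$$\mathbb EU_x=N\,\mathbb E[\tilde q_1c_1]\prec N^{-1/2}.$$

Both $\Sigma$ and $U_x=\sum_y\tilde q_yW_{xy}$ are sums of independent terms of size $\prec1/k$ and total variance $\prec1/k$. Bernstein's inequality gives the remaining bounds. ∎

The trial solution nearly satisfies the optimality conditions.

**Lemma 3.** *We have $g_y(\hat q)=\min(c_y,\tau)+r_y$, with $\|r\|_\infty\prec N^{-3/4}$.*

*Proof.* Put $\hat u=A\hat q=(\lambda\tilde q+U)/\Sigma$. By Lemma 2,

$$\hat u_x\ge-\tfrac12,\qquad\hat u_x\prec1,\qquad\|\hat u\|_2^2\prec\frac{\lambda^2+N}k\prec\sqrt N.\tag{S8}$$

Fix $y$ and remove its column, defining

$$v=\frac{A\tilde q-\tilde q_yA_{\cdot y}}{\Sigma-\tilde q_y}.$$

This vector is independent of column $y$ and satisfies the same bounds as $\hat u$ in Eq. S8. For $x\ne y$ we have $\hat u_x=v_x+\hat q_y(W_{xy}-v_x)$. On $[-1/2,\infty)$ the first two derivatives of $h$ are bounded, and $h'(0)=1$. Therefore

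$$h(\hat u_x)=h(v_x)+\hat q_yW_{xy}+O_\prec(|v_x|/k+k^{-2}).$$

Multiply by $W_{xy}/N$ and sum over $x\ne y$. By Hoeffding's inequality, conditional on $v$, the first term contributes $O_\prec(\|v\|_2/N)=O_\prec(N^{-3/4})$. Since $N^{-1}\sum_xW_{xy}^2=\sigma^2+O_\prec(N^{-1/2})$, the second contributes $\sigma^2\tilde q_y+O_\prec(k^{-3/2})$. The remainder contributes $O_\prec(N^{-1/4}/k)$. Thus

$$N^{-1}(W^Th(\hat u))_y=\sigma^2\tilde q_y+O_\prec(N^{-3/4}).$$

Finally, $\hat u_y-\lambda\tilde q_y\prec k^{-1/2}$ and $\lambda k^{-1/2}\le N^{1/4}$, so

$$\frac\lambda Nh(\hat u_y)=\frac\lambda Nh(\lambda\tilde q_y)+O_\prec(N^{-3/4}).$$

Together these give $g_y(\hat q)=c_y-\gamma(\tilde q_y)+O_\prec(N^{-3/4})$, and $c_y-\gamma(\tilde q_y)=\min(c_y,\tau)$. ∎

### 5. The optimum is close to the trial solution

We need curvature of $f$ only along nearly sparse directions. The next lemma is a restricted isometry estimate, and its block decomposition is borrowed from compressed sensing [15]. Put

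$$\mathcal E=N^{-1}A^TA-\kappa\,\mathrm{Id},\qquad\|v\|_*=\|v\|_2+\|v\|_1/\sqrt k.$$

**Lemma 4.** *In operator norm, $\|A\|\prec\sqrt{N\kappa}$. Simultaneously for all vectors $v,w$,*

$$v^T\mathcal Ew\prec\kappa N^{-1/4}\|v\|_*\|w\|_*.$$

*Proof.* We have $\mathcal E=(\lambda/N)(W+W^T)+(N^{-1}W^TW-\sigma^2\mathrm{Id})$. Fix unit vectors $v,w$. Hoeffding's inequality gives $v^TWw=O(B\sqrt L)$, except with probability $2e^{-L}$. The variables $(Wv)_x(Ww)_x$ are independent over $x$. As products of sub-Gaussian variables they have subexponential norm $O(B^2)$, and their means sum to $(N-1)\sigma^2\,v\cdot w$. So for $L\ge1$, except with probability $6e^{-L}$,

$$v^T\mathcal Ew=O\big(\lambda B\sqrt L/N+B^2\sqrt{L/N}+B^2L/N\big).$$

Let $n=\min(N,\lceil k\rceil)$ and $L=n(\log N)^2$. Take $1/4$-nets of the unit spheres on all sets of $n$ coordinates. These give at most $(9N)^{2n}$ pairs $(v,w)$, and the norm of a submatrix is at most twice its maximum over the nets [13]. Every $n\times n$ submatrix of $\mathcal E$ therefore has norm

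$$\prec(\lambda+\sqrt N)\sqrt k/N\prec\kappa N^{-1/4}.$$

The same net argument with $n=N$ gives $\|W\|\prec\sqrt N$, and hence the bound on $\|A\|$.

For a general vector $v$, sort its coordinates by decreasing magnitude and cut them into blocks of $n$. Each block after the first has $\ell_2$ norm at most $n^{-1/2}$ times the $\ell_1$ norm of the preceding block. The $\ell_2$ norms of the blocks thus sum to at most $\|v\|_2+\|v\|_1/\sqrt n\le N^{o(1)}\|v\|_*$. Summing over pairs of blocks proves the lemma. ∎

**Lemma 5.** *Simultaneously for all maximizers $q^*$ of $f$,*

$$\|q^*-\hat q\|_1\prec N^{-1/4},\qquad f(q^*)-f(\hat q)\prec N^{-1},\qquad\|g(q^*)-g(\hat q)\|_2^2\prec kN^{-3/2}.$$

*Proof.* Put $\delta=q^*-\hat q$, and let $w$ be the indicator vector of $\{y:\delta_y<0\}$. This set lies in $S$. Since $\sum_y\delta_y=0$,

$$\|\delta\|_1=2|w\cdot\delta|\prec\sqrt k\,\|\delta\|_2.$$

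Thus $\|\delta\|_*\prec\|\delta\|_2$ and $\|w\|_*\prec\sqrt k$. Lemma 4 then gives

$$N\kappa\|\delta\|_2^2\le2\|A\delta\|_2^2.\tag{S9}$$

Put $z_x=(A\delta)_x/(1+\hat u_x)$, which exceeds $-1$ because $Kq^*$ is positive. Direct calculation gives

$$h((Aq^*)_x)-h(\hat u_x)=\frac{z_x}{(1+\hat u_x)(1+z_x)},\tag{S10}$$

and hence

$$\Omega:=\sum_x\frac{z_x^2}{1+z_x}=N\,[g(\hat q)-g(q^*)]\cdot\delta.$$

Optimality gives $g(q^*)\cdot\delta\ge0$. The numbers $\min(c_y,\tau)$ are at most $\tau$, with equality on the support of $\hat q$. Lemma 3 therefore gives $g(\hat q)\cdot\delta\le r\cdot\delta$, and so

$$\Omega\prec N^{1/4}\|\delta\|_1.\tag{S11}$$

We now bound $\|\delta\|_1$ in terms of $\Omega$. Split $A\delta=b'+b''$ according to whether $z_x\le1$ or $z_x>1$. The summand in $\Omega$ is at least $z_x^2/2$ in the first case and at least $z_x/2$ in the second. By Eqs. S8 and S9,

$$\|b'\|_2\prec\sqrt\Omega,\qquad\|b''\|_1\prec\Omega,\qquad\|\delta\|_2\prec\frac{\sqrt\Omega+\Omega}{\sqrt{N\kappa}}.$$

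Also $\|Aw\|_2\prec\sqrt{N\kappa k}$ and $\|Aw\|_\infty\le\lambda+B|S|\prec k$. Using $\kappa\,\mathrm{Id}=N^{-1}A^TA-\mathcal E$, Lemma 4, and $k/(N\kappa)=N^{-1/2}$, we find

$$\tfrac12\|\delta\|_1\le\frac{\|Aw\|_2\|b'\|_2+\|Aw\|_\infty\|b''\|_1}{N\kappa}+\frac{|w^T\mathcal E\delta|}\kappa\prec N^{-1/4}\sqrt\Omega+N^{-1/2}\Omega.$$

With Eq. S11 this gives $\Omega\prec\sqrt\Omega+N^{-1/4}\Omega$. Hence $\Omega\prec1$ and $\|\delta\|_1\prec N^{-1/4}$. By concavity,

$$0\le f(q^*)-f(\hat q)\le g(\hat q)\cdot\delta\le r\cdot\delta\prec N^{-1}.$$

Finally, $1/(1+z_x)\le\max(2,4\Omega)$, as one sees by treating $z_x<-1/2$ separately. The vector in Eq. S10 therefore has squared norm at most $4\Omega\max(2,4\Omega)\prec1$. It follows that $\|g(q^*)-g(\hat q)\|_2^2\prec\|A\|^2/N^2\prec kN^{-3/2}$. ∎

### 6. Counting percepts

*Proof of Theorem 4.* If $d_{\min}=0$, then $\lambda\le B=N^{o(1)}$ and Eq. S5 holds. If $d_{\min}>0$, it suffices to treat subsequences along which $\beta d_{\min}/\log N\to\theta\in[0,\infty]$. For finite $\theta$ we have $1/m=N^{\theta+o(1)}$, so Eq. S5 holds when $\theta\le3/4$.

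*Case 1: Eq. S5 holds.* If $c_y>\tau+\zeta$, then $\hat q_y\ge\zeta/(2\kappa)$. By Lemma 5, the number of such $y$ with $q_y^*=0$ is $\prec\kappa N^{-1/4}/\zeta=kN^{-1/8}$.

Conversely, call $y$ exceptional if $|g_y(q^*)-g_y(\hat q)|>\zeta/4$. By Lemma 5, the number of exceptional indices is $\prec kN^{-3/2}/\zeta^2=kN^{-1/4}$. Some index in $S$ is therefore not exceptional, and by Lemma 3 it has $g_y(q^*)>\tau-\zeta/2$. A nonexceptional index with $c_y\le\tau-\zeta$ has $g_y(q^*)<\tau-\zeta/2$. A maximizer on the simplex is supported where its gradient is largest, so such an index has $q_y^*=0$.

Up to $O_\prec(kN^{-1/8})$ indices, the support of $q^*$ thus lies between $\{c_y>\tau+\zeta\}$ and $\{c_y>\tau-\zeta\}$. Lemma 2 gives Eq. 9. The description of the support follows because the column sums of $K$ equal $1+(N-1)m+Nmc_y$.

*Case 2: $\theta>3/4$.* Fix a small $\epsilon>0$ with $3/4+\epsilon<\theta$. Put $\omega=N^{-1/4-\epsilon}$ and $M=W/\lambda$. For large $N$, both $|M_{xy}|$ and $1/\lambda$ are at most

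$$\frac B\lambda=\frac{e^{-\beta d_{\min}}}{1-m}\le\frac{2\omega}{\sqrt N}.$$

Hoeffding's inequality, with a net for the operator norm, gives

$$\|M\|,\ \|M\mathbf 1\|_\infty,\ \|M^T\mathbf 1\|_\infty\prec\omega,\qquad\|MM^T\mathbf 1\|_\infty,\ \|(M^T)^2\mathbf 1\|_\infty\prec\omega^2.$$

For coordinate $x$ of $MM^T\mathbf 1$, separate the term $\sum_yM_{xy}^2\le4\omega^2$ and condition on the other rows. For coordinate $y$ of $(M^T)^2\mathbf 1$, condition on the other columns and use $M_{yy}=0$.

Let $v=(\mathrm{Id}+M^T)^{-1}\mathbf 1$. The identity $v=\mathbf 1-M^T\mathbf 1+(M^T)^2\mathbf 1-(M^T)^3v$ gives $\|v-\mathbf 1\|_\infty\prec\omega+\omega^3\sqrt N\prec\omega$. Put $w_x=1/v_x$ and $\bar v=N^{-1}\sum_xv_x$. The same identity gives $\|w-\mathbf 1-M^T\mathbf 1\|_2\prec\omega^2\sqrt N$. Define

$$b=w+\frac N\lambda(\bar vw-\mathbf 1),\qquad q=N^{-1}(\mathrm{Id}+M)^{-1}b.$$

Then $\sum_yq_y=v\cdot b/N=1$, and $Nq=b-Mb+M^2(Nq)$. The estimates above give

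$$\|b-\mathbf 1\|_\infty\prec\omega+\omega^2\sqrt N,\qquad\|Mb\|_\infty\prec\omega+\omega^4N,\qquad\|M^2(Nq)\|_2\prec\omega^2\sqrt N.$$

Each bound is a negative power of $N$, so $q$ is a strictly positive probability vector.

Substitution shows that $Kq=m(\lambda/N+\bar v)w$ and $K^Tv=m(\lambda+N\bar v)\mathbf 1$. The gradient of $f$ at $q$ is therefore constant, and $q$ is optimal. By strict concavity of the logarithm, any maximizer $q'$ satisfies $0=K(q-q')=m\lambda(\mathrm{Id}+M)(q-q')$, so $q'=q$. Thus $N_{\rm used}=N$. This agrees with Eq. 9, because $\psi_1(t)\ge(\lambda/B)^2N^{-3/2}\to\infty$ forces $\psi_0(t)\to1$.

*Parts (a) and (b).* For fixed $\beta$, Eq. S2 gives $t\sim\sqrt{\log N}$ and $\psi_0(t)\sim t\psi_1(t)\sim t\sigma/\sqrt N$. This proves (a). Equation 10 follows from Case 2 and, for $\theta\le3/4$, from $k=N^{\max(1/2,\,2\theta-1/2)+o(1)}$.

By the definition of $F$, an optimal codebook satisfies

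$$F(\beta+1)-F(\beta)\le\langle d\rangle\le F(\beta)-F(\beta-1).$$

If $0<\theta<1$, Lemma 1 and Eq. S4 give $F=\Lambda+o(1)$ at these three points. Hence $\langle d\rangle\to d_{\min}$, and the rate $F(\beta)-\beta\langle d\rangle$ is $o(\log N)$. If $\theta>1$, they give $F=\log N+o(1)$ at all three points, so $\langle d\rangle\to0$. ∎

### 7. Fluctuations in the low-fidelity regime

*Proof of Theorem 2(b).* Let $\beta$ be any deterministic sequence tending to $\beta_D$. Then $B$ and $\lambda$ are bounded, $k$ has order $\sqrt N$, and $\kappa=\sigma^2+O(1/N)$. Write $X\simeq Y$ if $N^{1-\epsilon}(X-Y)\to0$ in probability for every $\epsilon>0$.

*Step 1: reduction to independent terms.* Put $\phi(u)=u^2/2-u^3/3$ and

$$T=\frac1N\sum_x\phi(U_x)-\frac{\sigma^2}2\|\tilde q\|_2^2.$$

We claim that $T\simeq0$. Independence of the columns, exchangeability within them, and $\mathbb EU_x\prec N^{-1/2}$ give

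$$\mathbb EU_x^2=\mathbb E\Big[\tilde q_1^2\sum_{x'}W_{x'1}^2\Big]+O_\prec(N^{-1})=\sigma^2\,\mathbb E\|\tilde q\|_2^2+O_\prec(N^{-1}).$$

The third cumulant of $U_x$ is $O(N\mathbb E\tilde q_1^3)\prec N^{-1}$, while its mean and variance are both $\prec N^{-1/2}$. Hence $\mathbb EU_x^3\prec N^{-1}$, and $\mathbb ET\prec N^{-1}$.

Obtain $T^{(y)}$ from $T$ by setting $\tilde q_y=0$, and put $V=U-\tilde q_yW_{\cdot y}$. Both are independent of column $y$, and

$$T-T^{(y)}=\frac{\tilde q_y}N\sum_xW_{xy}\phi'(V_x)+\frac{\tilde q_y^2}2\Big[\frac1N\sum_xW_{xy}^2(1-2V_x)-\sigma^2\Big]+O(\tilde q_y^3).$$

Since $V_x\prec N^{-1/4}$, Hoeffding's inequality shows that this is $\prec\tilde q_yN^{-3/4}$. The Efron–Stein inequality gives $\operatorname{Var}T\prec N^{-3/2}\,\mathbb E\|\tilde q\|_2^2\prec N^{-2}$, which proves the claim.

Deleting the terms $\lambda\hat q_x$ inside the logarithms changes $f(\hat q)$ by $O(1/N)$. Now expand $\log(1+U_x/\Sigma)$ to third order, using $U_x\prec N^{-1/4}$ and $\Sigma-1\prec N^{-1/4}$. With Lemma 5 and $T\simeq0$, this gives

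$$\max f\simeq c\cdot\hat q-\frac1{N\Sigma^2}\sum_x\phi(U_x)\simeq Q_\beta(\hat q),\qquad Q_\beta(q):=c\cdot q-\frac{\sigma^2}2\|q\|_2^2.$$

Define

$$G(\beta)=\tau+\frac1{2\sigma^2}\sum_y(c_y-\tau)_+^2.$$

Maximizing each term $(c_y-\tau)q_y-\sigma^2q_y^2/2$ over $q_y\ge0$ shows that $Q_\beta(q)\le G(\beta)$ for every probability vector $q$. On the other hand $\sigma^2\tilde q_y\le a_y\le\kappa\tilde q_y$, so

$$Q_\beta(\hat q)=\tau+\frac{\|a\|_2^2}{2\sigma^2}\big[1-(1-\Sigma^{-1})^2+O(1/N)\big].$$

Both $\|a\|_2^2$ and $(1-\Sigma^{-1})^2$ are $\prec N^{-1/2}$. Therefore

$$\Lambda(\beta)-F(\beta)\simeq Q_\beta(\hat q)\simeq G(\beta).\tag{S12}$$

*Step 2: the limit law of $G(\beta_D)$.* We have $\mathbb Ea_y=\sigma^2N^{-1}(1+O(1/N))$. Equation S6 gives $\psi_1(\tau/s)=\psi_1(t_0)[1+O_\prec(N^{-1/2})]$. Since $|(\log\psi_1)'|\ge1$ at large arguments, $\tau/s-t_0\prec N^{-1/2}$. Using Eqs. S6 and S2, with $t_0\sim\sqrt{\log N}$, we obtain

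$$\mathbb EG=\frac{\sigma t_0}{\sqrt N}+\frac{\psi_2(t_0)}2+O_\prec(N^{-1}),\qquad\operatorname{Var}G\sim\frac{\psi_4(t_0)}{4N}\sim\frac{6\sigma}{(N\log N)^{3/2}}.$$

The summands of $G$ are independent. Their fourth-moment Lyapunov ratio is $O\big(\psi_8(t_0)/(N\psi_4(t_0)^2)\big)\le N^{-1/2+o(1)}$. So $G(\beta_D)$ is asymptotically normal.

*Step 3: from fixed $\beta$ to fixed $D$.* Put $\ell=N^{-2/5}$, and let $\beta,\beta'$ be any two of the points $\beta_D$ and $\beta_D\pm\ell$. The entries of $W(\beta)-W(\beta')$ are centered and uniformly $O(\ell)$, because $de^{-\beta d}$ is bounded. Hence

$$\|c(\beta)-c(\beta')\|_\infty\prec\ell N^{-1/2},\qquad\sigma^2(\beta)-\sigma^2(\beta')=O(\ell).$$

With $\hat q$ constructed at $\beta$, it follows that

$$G(\beta')\ge Q_{\beta'}(\hat q)=Q_\beta(\hat q)+O_\prec(\ell N^{-1/2}).$$

By Eq. S12 and symmetry, $G(\beta)-G(\beta')=o(\ell^2)$ in probability.

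Let $\Psi(\beta)=F(\beta)-\beta D$. Since $\Lambda'(\beta_D)=D$, Eq. S12 now gives, in probability,

$$\Psi(\beta_D\pm\ell)-\Psi(\beta_D)=\big(\tfrac12\Lambda''(\beta_D)+o(1)\big)\ell^2.$$

Both differences are negative with probability tending to one. By concavity, the maximum of $\Psi$ then lies between $\beta_D-\ell$ and $\beta_D+\ell$, and exceeds $\Psi(\beta_D)$ by $O(\ell^2)$. Thus, with probability tending to one,

$$R(D)=J(D)-G(\beta_D)+O(N^{-4/5}).$$

The error is $o((N\log N)^{-3/4})$, so Step 2 proves the limit law for Eq. 5. Equation 6 follows from $t_0\sim\sqrt{\log N}$ and $\psi_2(t_0)=o(N^{-1/2})$. ∎
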